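\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Reg}{\mathsf{Reg}(T)}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\Price}{\mathsf{Price}}
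\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}

\title{Characterizing Robustness to Misspecification\\ in Oracle-Efficient Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reductions from contextual bandits to regression are efficient and apply to any function class, but they tolerate misspecification much less well than exhaustive search. With $K$ actions, a model error of $\eps$ costs them $\sqrt K\eps T$ rather than $\eps T$, and $C$ corrupted rounds cost them $\sqrt{CT}$ rather than $C$. Is this a defect of the known reductions, or of regression itself? We determine exactly which robustness guarantees regression oracles can deliver, up to $o(T)$, for every finite decision problem and every continuous measure of misspecification. A guarantee is attainable if and only if it holds in every one-round problem in which the model's prediction is uncorrelated with the feedback. A single algorithm, using online least squares, attains all of these guarantees at once. Every other guarantee requires $|\cF|^{\Omega(1)}$ calls or query bits, even from an oracle that exactly minimizes arbitrary convex losses over the class $\cF$. This lower bound is unconditional.

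It follows that $\sqrt K\eps T$ and $\sqrt{CT}$ cannot be improved, and that the price $\sqrt d\,\eps T$ paid by \citet{FGMZ} is optimal among reductions for \emph{every} $d$-dimensional action set. We also find the optimal price for sparse and Lipschitz models. The main tool is a dimension-free comparison of product measures on convex sets.
\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner repeatedly sees a context, picks an action, and observes the loss of that action alone. A widely used way to build general-purpose algorithms is to model the losses with a function class $\cF$, and to access $\cF$ only through a regression subroutine \citep{FADLS,FR,SX}. Real models are never exactly right, so the value of this approach depends on how it behaves under misspecification.

\citet{FGMZ} gave the benchmark result. For actions in $\R^d$, their reduction has regret $\tilde O(\sqrt{dTR}+\sqrt d\,\eps T)$, where $R$ is the regret of an online regression oracle and $\eps$ is an unknown root-mean-square model error. With $K$ actions the second term is $\sqrt K\eps T$. If the model is correct except on $C$ rounds, it is $\sqrt{KCT}$. They also asked whether the approach extends to sparse and nonparametric action structure, and to reinforcement learning.

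The factor $\sqrt d$ is usually justified by the lower bound of \citet{LSW}. That bound is statistical, and it needs more actions than the learner has time to try. In the usual regime $K\ll T$ there is no statistical obstacle at all. Exp4 \citep{ACFS}, run on the greedy policies of $\cF$, pays only $O(\eps T)$ or $O(C)$ beyond its $O(\sqrt{KT\log|\cF|})$ regret. But Exp4 enumerates $\cF$. Could a better reduction match it by reweighting the data, changing the labels, restarting the oracle, or using a robust convex loss?

\paragraph{Our results.}
We characterize everything such reductions can achieve. Consider one round in which the model's prediction and the true environment are drawn jointly at random. Call the distribution \emph{blind} if the prediction is uncorrelated with everything the learner can observe.
\begin{itemize}
\item A robustness guarantee is attainable by an oracle-efficient algorithm if and only if it holds for all blind distributions (Theorem~\ref{thm:main}). This covers any convex model of the action structure, any continuous measure of misspecification, and any finite feedback model, including episodic reinforcement learning.
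\item One algorithm attains every attainable guarantee. It needs to know neither the amount of misspecification nor how it is measured. This gives an exact formula for the price of misspecification (Corollary~\ref{cor:price}).
\item We evaluate the price for linear, sparse, and Lipschitz models (Theorem~\ref{thm:table}). The price $\sqrt d\,\eps$ is optimal for every action set. In other cases the known reduction can be beaten: corruption costs $d^{1/4}\sqrt{CT}$ on the Euclidean ball, and $\sqrt{sCT}$ for $s$-sparse loss vectors.
\item Beating $\sqrt K\eps T$ or $\sqrt{CT}$ takes about $\sqrt{|\cF|}$ oracle calls, up to factors polynomial in $K$ and $T$ (Theorem~\ref{thm:finite}).
\end{itemize}
These results concern the part of the regret caused by misspecification. The sublinear terms in our upper bounds are larger than $\sqrt T$, and we do not claim that they are optimal.

\subsection{Related Work}

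Besides \citet{FGMZ}, the closest work is that of \citet{KHA}, who adapt to misspecification with offline oracles. They also prove a $\sqrt K$ lower bound. It concerns error averaged over actions, and it applies to algorithms whose action distributions are induced by $\cF$ in a specified way. We place no restriction on how actions are chosen, and our bounds hold even when the error is small for every context and action. \citet{QZ} give a recent general treatment of offline-oracle algorithms, including upper bounds under misspecification.

Statistical amplification of model error is studied by \citet{DKWY}, \citet{LSW}, and \citet{MS}. Regret that is linear in $C$ is known for multi-armed bandits \citep{GKT}, linear bandits \citep{LTWW}, and classes of small eluder dimension \citep{YXGZ}. We show that such bounds cannot be extended to all classes through regression oracles. The decision-estimation coefficient \citep{FKQR} and its extensions \citep{LWZ} measure statistical complexity. They do not give lower bounds on the number of oracle calls.

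It is known that minimizing a convex surrogate can fail under noise \citep{LS,DGT,CKMY}. Our corruption instance is in the spirit of \citet{LS}, with rare large examples cancelling a weak signal. Those results rule out particular ways of using convex losses, and \citet{DGT} get around theirs by solving a sequence of convex problems. We rule out arbitrary adaptive sequences. \citet{HK} prove a $\sqrt{|\cF|}$ oracle lower bound for a different task, adversarial online learning from an offline oracle. Our learner is given an online oracle as well.

Three existing ideas enter our algorithm. Zero covariance is the form of multicalibration that \citet{GKRSW} use to compete with a class under all convex losses. Choosing an action distribution and an update rule through a single minimax problem is the method of \citet{LSz}. Separating exploration from exploitation goes back, in this setting, to \citet{LZ}.

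\section{Problem Setting}

There is an action set $\cA$, a finite outcome set $\cY$, and a known loss $\ell:\cY\to[-1,1]$. An \emph{environment} $M$ assigns to each action $a$ a distribution $M(\cdot|a)$ on $\cY$. We write $\mu_M(a)$ for the mean loss, and $g(a,M)=\mu_M(a)-\inf_b\mu_M(b)\in[0,2]$.

An oblivious adversary fixes contexts $x_1,\dots,x_T\in\cX$ and environments $M_1,\dots,M_T$ from a known set $\cM$. In round $t$ the learner sees $x_t$, plays $a_t$, and observes $y_t\sim M_t(\cdot|a_t)$. Its regret is
\[
\Reg=\E\Big[\sum_{t=1}^T g(a_t,M_t)\Big].
\]
The learner's model is a class $\cF$ of functions $f:\cX\to\Theta$, where $\Theta\subset\R^d$ is a known compact convex set with nonempty interior.

In the \emph{bandit case}, $\cY=\{-1,1\}$, $\ell(y)=y$, and $\cM$ contains every environment. We then identify $M$ with its mean $\mu:\cA\to[-1,1]$. Losses in $[-1,1]$ reduce to this case by randomized rounding. Following \citet{FGMZ}, we take $\cA\subset\R^d$ compact and read $\ip{a,f(x)}\in[-1,1]$ as the predicted loss of $a$. The $K$-armed problem has $\cA=\{\be_1,\dots,\be_K\}$ and $\Theta=[-1,1]^K$.

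Contextual tabular reinforcement learning also fits the protocol. Actions are deterministic policies, outcomes are trajectories, and $\Theta$ parameterizes the transition and loss tables.

\subsection{Misspecification}

A \emph{penalty} is a continuous function $h:\Theta\times\cM\to\R$. It specifies how much regret we accept in a round where the model predicts $\theta$ and the truth is $M$. An algorithm \emph{attains} $h$ if
\begin{equation}\label{eq:attain}
\Reg\le\inf_{f\in\cF}\sum_{t=1}^T h(f(x_t),M_t)+o(T).
\end{equation}
The $o(T)$ term must be uniform over classes, sequences, and oracles as described below.

In the bandit case, the standard penalties are functions of $\err(\theta,\mu)=\sup_a|\mu(a)-\ip{a,\theta}|$. Define
\[
\eps_{T,q}=\inf_{f\in\cF}\Big(\frac1T\sum_{t=1}^T\err(f(x_t),\mu_t)^q\Big)^{1/q}.
\]
Then $\eps_{T,2}$ is the measure used by \citet{FGMZ}, the limit $\eps_{T,\infty}$ is uniform misspecification, and $T\eps_{T,1}$ is the total corruption.

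\subsection{Regression Oracles}

Let $U=\{u\in\R^d:|\ip{u,\theta}|\le1\text{ for all }\theta\in\Theta\}$. Our algorithms use only the following oracle.

\begin{assumption}\label{ass:oracle}
For any scale $\eta\in(0,1]$, the learner can start a copy of a deterministic online algorithm. Given a context $x$, the copy predicts $\hat y\in\R^d$. It may then be updated with an example $(x,u,z)$, where $u\in U$ and $z\in[-1,1]$. On every sequence of at most $T$ updates,
\[
\sum_i(\ip{u_i,\hat y_i}-z_i)^2-\inf_{f\in\cF}\sum_i(\ip{u_i,\eta f(x_i)}-z_i)^2\le R,
\]
where $R=R(T)$ is known.
\end{assumption}

Apart from normalization, the case $\eta=1$ is the oracle of \citet{FGMZ}. Smaller scales require nothing new if $\eta\cF\subseteq\cF$, as for linear and kernel balls. For a finite class, the exponentially weighted average has $R=8\log|\cF|$ at every scale, because these losses are $\frac18$-exp-concave \citep[Chapter 3]{CBL}.

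Our lower bounds allow much stronger access to $\cF$.

\begin{definition}
A \emph{$(Q,B)$-algorithm} fixes a family $\cL$ of convex functions $L:\Theta^\cX\to\R\cup\{\infty\}$. The family contains all weighted least-squares objectives, and the sets $\{f:L(f)<c\}$, for $L\in\cL$ and $c\le\infty$, have VC dimension at most $B$. The algorithm accesses $\cF$ only through at most $Q$ calls, each of one of two kinds:
\begin{enumerate}
\item submit $L\in\cL$ and receive the complete table of an exact minimizer of $L$ over $\cF$;
\item update a copy of the online oracle with an example of its choice.
\end{enumerate}
Starting copies, cloning them, asking for predictions, and all other computation are free.
\end{definition}

The parameter $B$ measures the size of a query. Weighted least-squares objectives with arbitrary real labels lie in a vector space of dimension at most $|\cX|(d+1)^2$, which bounds their VC dimension \citep{Dudley}. By Sauer's lemma, adding \emph{every} convex loss that has a $b$-bit description gives $B=O(b+|\cX|d^2)$. The losses need not be sums over examples.

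For asymptotic statements, fix any $R(T)$ with $R(T)/\log T\to\infty$ and $R(T)/T\to0$. An algorithm is \emph{oracle-efficient} if, on context sets of size at most $T$, it is a $(Q,B)$-algorithm with $\log(QB)=o(R(T))$. This includes all polynomial-time reductions to the oracles above.

\paragraph{Additional notation.}
We use the norm $\|v\|_U=\max_{u\in U}\ip{u,v}$ and, in the bandit case, $\|v\|_\cA=\max_{a\in\cA}|\ip{a,v}|$. The Euclidean norm is $\|v\|$. We write $\be_v$ for the point mass at $v$, and $[T]=\{1,\dots,T\}$. Throughout, $T\ge2$ and $Q,B\ge1$.

\section{Robustness from Regression: An Exact Characterization}

A \emph{prior} $\nu$ is a finitely supported distribution over pairs $(\theta,M)\in\Theta\times\cM$. Its \emph{gap} is the regret of the best action chosen without seeing the pair:
\[
\gap(\nu)=\inf_{a\in\cA}\E_\nu[g(a,M)].
\]

\begin{definition}
A prior $\nu$ is \emph{blind} if $\Cov_\nu(\theta,M(y|a))=0$ for all $a$ and $y$. A penalty $h$ is \emph{admissible} if $\gap(\nu)\le\E_\nu[h]$ for every blind prior $\nu$.
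\end{definition}

In the bandit case, blindness says that $\Cov_\nu(\theta,\mu(a))=0$ for all $a$. An observation may still carry information about $\theta$, but it does not move the mean of $\theta$.

\begin{theorem}\label{thm:main}
Let $\cA$ be finite and $\cM$ compact. A penalty is attained by some oracle-efficient algorithm if and only if it is admissible. Moreover, a single algorithm, using $\lceil\log T\rceil$ copies of the online oracle, attains every admissible penalty.
\end{theorem}

The criterion also covers policy-based reductions. Suppose that $\theta$ parameterizes a distribution over actions, and let $h(\theta,M)=\E_{a\sim\theta}[g(a,M)]$. Blindness gives $\E_\nu[h]=\sum_a\E_\nu[\theta_a]\,\E_\nu[g(a,M)]\ge\gap(\nu)$. So $h$ is admissible, and \eqref{eq:attain} is the usual agnostic guarantee.

In the bandit case, let $\Price_q(\eps)$ be the infimum of all $c$ such that some oracle-efficient algorithm has $\Reg\le cT+o(T)$ whenever $\eps_{T,q}\le\eps$. This algorithm may know $q$ and $\eps$.

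\begin{corollary}\label{cor:price}
For finite $\cA$, $1\le q<\infty$, and $\eps>0$,
\[
\Price_q(\eps)=\sup\Big\{\frac1n\sum_{i=1}^n\gap(\nu_i)\;:\;n\ge1,\ \nu_1,\dots,\nu_n\text{ blind},\ \frac1n\sum_{i=1}^n\E_{\nu_i}[\err^q]\le\eps^q\Big\}.
\]
The algorithm of Theorem~\ref{thm:main} achieves this price without knowing $q$ or $\eps$.
\end{corollary}

Section~\ref{sec:upper} gives the algorithm and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:together} combines them. We then evaluate the price in concrete models and give finite-horizon lower bounds. Proofs not given in the text are in the appendix.

\subsection{Attaining Admissible Penalties: A Per-Round Game}\label{sec:upper}

Our algorithm does not train the oracle on the observed losses. It uses the oracle to track linear functions of $f(x_t)$, which it designs round by round. The next lemma makes this possible. Its projection step follows \citet{CO}.

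\begin{lemma}\label{lem:linear}
One copy of the oracle at scale $\eta$ yields a \emph{linear learner} that predicts $\hat\theta_i\in\Theta$ from $x_i$ and is then updated with a vector $u_i\in U$. For all $n\le T$ and $f\in\cF$,
\[
\sum_{i=1}^n\ip{u_i,f(x_i)-\hat\theta_i}\le\eta n+R/\eta .
\]
\end{lemma}

Admissibility is what lets us charge any regret in excess of $h$ to this learner.

\begin{lemma}\label{lem:game}
Let $|\cA|=K$, let $\cM$ be compact, and let $h$ be admissible. For each $\delta>0$ there is $\gamma=\gamma(h,\delta)\ge0$ with the following property. For every $\hat\theta\in\Theta$, there are a distribution $p$ on $\cA$ and a map $u:\cA\times\cY\to U$ such that, for all $(\theta,M)\in\Theta\times\cM$,
\begin{equation}\label{eq:game}
\E_{a\sim p}[g(a,M)]\le h(\theta,M)+\delta+\frac\gamma K\sum_{a,y}M(y|a)\ip{u(a,y),\theta-\hat\theta}.
\end{equation}
In the bandit case with $\Theta=-\Theta$, if $h$ is $\Lambda$-Lipschitz for the norm $\max\{\|\theta\|_U,\|\mu\|_\infty\}$, one can take $\gamma=2(2+\Lambda)^2K/\delta$.
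\end{lemma}

Finding $(p,u)$ is a convex feasibility problem that does not involve $\cF$ or $T$. We do not claim that it can always be solved in time polynomial in $K$. Section~\ref{sec:examples} gives a closed-form alternative for all of our examples.

\begin{algorithm}\label{alg:main}
The input is a list $(h_j,\delta_j)_{j\le J}$ of admissible penalties and tolerances. Set $\beta=\eta=(R/T)^{1/3}$. Start $J$ linear learners, and an instance of Exp3 with $J$ arms. In round $t$:
\begin{enumerate}
\item For each $j$, get the prediction $\hat\theta_{t,j}$ for $x_t$. Find $(p_{t,j},u_{t,j})$ satisfying \eqref{eq:game} for $(h_j,\delta_j)$.
\item With probability $\beta$, \emph{explore}: play a uniformly random $a_t$, and update each learner $j$ with $u_{t,j}(a_t,y_t)$.
\item Otherwise, let Exp3 choose $j$, play $a_t\sim p_{t,j}$, and update only Exp3, with loss $\ell(y_t)$.
\end{enumerate}
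\end{algorithm}

\begin{theorem}\label{thm:upper}
If $R\le T$, then for every $j\le J$, Algorithm~\ref{alg:main} satisfies
\[
\Reg\le\inf_{f\in\cF}\sum_{t=1}^Th_j(f(x_t),M_t)+\delta_jT+2\big(1+\gamma(h_j,\delta_j)\big)R^{1/3}T^{2/3}+O\big(\sqrt{JT\log J}\big).
\]
\end{theorem}

For a single Lipschitz penalty as in Lemma~\ref{lem:game}, tuning $\delta$ makes the $o(T)$ term in \eqref{eq:attain} equal to $O((1+\Lambda)\sqrt K R^{1/6}T^{5/6})$.

\subsection{Hiding a Function from Convex Losses}\label{sec:lower}

In this section $\cA$ may be infinite. We take $x_t=t$, draw $(\theta_t,M_t)$ independently from a blind prior, and set $f^\star(t)=\theta_t$. The learner can do better than the gap only if an oracle tells it something about $f^\star$. We will add a small set of decoys to the class so that, for each convex loss the learner submits, some decoy does at least as well as $f^\star$.

The difficulty is that the learner's posterior for $f^\star$ is very far from any fixed decoy distribution, since their divergence grows linearly in $T$. We show that the two are nevertheless comparable \emph{on convex sets}.

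For distinct points $v,w$, let $\partial_{vw}=\be_v+\be_w-2\be_{(v+w)/2}$. For finitely supported distributions, we say that $P$ \emph{contracts to} $P'$, and write $P\to P'$, if
\begin{equation}\label{eq:contract}
P'=P-\sum_{\{v,w\}}\lambda_{vw}\partial_{vw},\qquad\lambda_{vw}\ge0,\qquad\sum_{w\ne v}\lambda_{vw}\le\tfrac12P(v)\ \text{ for all }v.
\end{equation}
Thus up to half of the mass at each point is paired off and moved to midpoints.

\begin{lemma}\label{lem:square}
If $P_i\to P_i'$ for $i=1,\dots,n$, then every convex set $\cC$ satisfies
\[
(P_1'\otimes\dots\otimes P_n')(\cC)\ge(P_1\otimes\dots\otimes P_n)(\cC)^2 .
\]
\end{lemma}

\begin{proof}
For each $i$, define a matrix $\Gamma_i$ on the support of $P_i$. Its off-diagonal entries are $\lambda_{vw}$, and its diagonal entries are $P_i(v)-\sum_{w\ne v}\lambda_{vw}$. This matrix is the distribution of a pair whose marginals are both $P_i$ and whose midpoint has distribution $P_i'$. It is symmetric and diagonally dominant, hence positive semidefinite.

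Therefore $\Gamma=\Gamma_1\otimes\dots\otimes\Gamma_n$ is positive semidefinite. Let $(Z,Z')\sim\Gamma$. By Cauchy--Schwarz and then convexity of $\cC$,
\[
\Pr[Z\in\cC]^2=(\mathbf 1_\cC^\top\Gamma\mathbf 1)^2\le(\mathbf 1_\cC^\top\Gamma\mathbf 1_\cC)(\mathbf 1^\top\Gamma\mathbf 1)=\Pr[Z,Z'\in\cC]\le\Pr\Big[\frac{Z+Z'}2\in\cC\Big].\qedhere
\]
\end{proof}

The exponent does not depend on $n$. So it suffices to contract all possible posteriors to one common distribution. For a prior $\nu$ and a pair $(a,y)$ with $\E_\nu[M(y|a)]>0$, let $\nu^{a,y}$ be the conditional distribution of $\theta$ given that action $a$ produced outcome $y$. Contractions preserve means, so blindness is necessary for this plan. After a small perturbation it is also sufficient.

\begin{lemma}\label{lem:pad}
Let $\nu$ be blind, let $h$ be a penalty, and let $\delta>0$. There are a prior $\tilde\nu$, a finitely supported distribution $P_\circ$ on $\Theta$, and an integer $k$ such that:
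\begin{enumerate}
\item $\gap(\tilde\nu)=\gap(\nu)$ and $|\E_{\tilde\nu}[h]-\E_\nu[h]|\le\delta$;
\item every posterior $\tilde\nu^{a,y}$ reaches $P_\circ$ after $k$ successive contractions.
\end{enumerate}
\end{lemma}

The next proposition turns a comparison on convex sets into a regret bound.

\begin{proposition}\label{prop:hide}
Let $\nu_1,\dots,\nu_T$ be priors. Suppose that there are $A\ge1$ and a finitely supported distribution $P$ on $\Theta^T$ with
\begin{equation}\label{eq:compare}
P(\cC)\ge\big(\nu_1^{a_1,y_1}\otimes\dots\otimes\nu_T^{a_T,y_T}\big)(\cC)^A
\end{equation}
for all convex $\cC$ and all choices of posteriors. Then, for every $(Q,B)$-algorithm on $\cX=[T]$, there is a class $\cF_0$ of size $O(AB(QT)^A\log(QT))$ with the following property.

Let $x_t=t$, draw $(\theta_t,M_t)\sim\nu_t$ independently, and set $f^\star(t)=\theta_t$. The class $\cF=\cF_0\cup\{f^\star\}$ has valid oracles, with online regret at most $16\log|\cF|+4$, for which the average of $\Reg$ over the draw is at least $\sum_t\gap(\nu_t)-2$.
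\end{proposition}

\begin{theorem}\label{thm:lower}
Let $\nu_1,\dots,\nu_n$ be blind, let $h$ be a penalty, and let $\delta>0$. For all large $T$ and every $(Q,B)$-algorithm, there is an instance with $\cX=[T]$ on which
\[
\inf_{f\in\cF}\frac1T\sum_{t=1}^Th(f(x_t),M_t)\le\frac1n\sum_{i=1}^n\E_{\nu_i}[h]+\delta
\qquad\text{and}\qquad
\frac{\Reg}T\ge\frac1n\sum_{i=1}^n\gap(\nu_i)-\delta .
\]
Both $\log|\cF|$ and the regret of the online oracle are $O(\log(QBT))$. The implied constant and the threshold on $T$ do not depend on the algorithm, on $Q$, or on $B$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:pad} to each $\nu_i$ with tolerance $\delta/2$, and use the perturbed priors cyclically. Since $P\to P$ for every $P$, we may use a common $k$. Applying Lemma~\ref{lem:square} $k$ times gives \eqref{eq:compare} with $A=2^k$, so Proposition~\ref{prop:hide} applies.

By the law of large numbers, $f^\star$ witnesses the first inequality with probability $1-o(1)$. The remaining draws contribute $o(T)$ to the average regret, because $\Reg\le2T$. Hence some draw satisfies both inequalities.
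\end{proof}

The contexts in these instances are distinct and known in advance. In particular, the environment is a fixed function of the context, as \citet{FGMZ} assume.

\subsection{Putting Everything Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $h$ is not admissible. Choose a blind $\nu$ with $\gap(\nu)-\E_\nu[h]=3\delta>0$, and apply Theorem~\ref{thm:lower}. For an oracle-efficient algorithm $\log(QBT)=o(R(T))$, so the instance satisfies Assumption~\ref{ass:oracle} for large $T$. Its regret exceeds $\inf_f\sum_th(f(x_t),M_t)$ by at least $\delta T$. Thus $h$ is not attained.

For the converse, the continuous functions on the compact set $\Theta\times\cM$ form a separable space under the uniform norm. Choose a countable dense subset of the admissible penalties. Enumerate all pairs $(h_j,\delta_j)$ with $h_j$ in this subset and $\delta_j\in\{1,\frac12,\frac13,\dots\}$. Run Algorithm~\ref{alg:main} on the first $\lceil\log T\rceil$ pairs.

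Given an admissible $h$ and $\delta>0$, fix $j$ with $\|h_j-h\|_\infty\le\delta$ and $\delta_j\le\delta$. For large $T$, Theorem~\ref{thm:upper} bounds the excess regret in \eqref{eq:attain} by $2\delta T+o(T)$. Since $\delta$ is arbitrary, $h$ is attained.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
Write $G(\eps^q)$ for the supremum. The function $G$ is bounded and nondecreasing on $[0,\infty)$. It is midpoint concave, since two lists can be repeated to a common length and concatenated. So it is concave and continuous on $(0,\infty)$.

Theorem~\ref{thm:lower} with $h=\err^q$ gives $\Price_q(\eps)\ge G(x)$ for every $x<\eps^q$, and hence for $x=\eps^q$. For the upper bound, let $\lambda\ge0$ be a supergradient of $G$ at $\eps^q$. Every blind $\nu$ has
\[
\gap(\nu)\le G(\E_\nu[\err^q])\le G(\eps^q)+\lambda(\E_\nu[\err^q]-\eps^q).
\]
Thus $h=G(\eps^q)+\lambda(\err^q-\eps^q)$ is admissible. Attaining it gives $\Reg\le G(\eps^q)T+o(T)$ whenever $\eps_{T,q}\le\eps$.
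\end{proof}

\subsection{Application: Linear, Sparse, and Nonparametric Models}\label{sec:examples}

We consider three families of bandit problems.
\begin{itemize}
\item \emph{Linear.} The set $\cA$ is any compact set spanning $\R^d$, where $d\ge2$, and $\Theta=\{\theta:\|\theta\|_\cA\le1\}$.
\item \emph{Sparse.} There are $K\ge2$ arms, and $\Theta=\{\theta\in[-1,1]^K:\|\theta\|_1\le s\}$ for an integer $1\le s\le K$. This is the convex hull of the $s$-sparse loss vectors.
\item \emph{Lipschitz.} The arms are the points of the grid $G_n=2^{-n}\{0,\dots,2^n-1\}^m$, where $m\ge2$ and $2^{-n}\le\eps$. The set $\Theta$ consists of the functions $G_n\to[-1,1]$ that are $1$-Lipschitz for $\|\cdot\|_\infty$.
\end{itemize}

\begin{theorem}\label{thm:table}
For $0<\eps\le1/2$, the prices are as follows, up to absolute constants and truncation at $1$.
\begin{center}
\begin{tabular}{lcc}
\toprule
Model & $\Price_2(\eps)$ & $\Price_1(\eps)$\\
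\midrule
$K$ arms & $\sqrt K\eps$ & $\sqrt{K\eps}$\\
Linear, any action set & $\sqrt d\,\eps$ & between $d^{1/4}\sqrt\eps$ and $\sqrt{d\eps}$\\
Linear, Euclidean ball & $\sqrt d\,\eps$ & $d^{1/4}\sqrt\eps$\\
Sparse & $\min\{\sqrt K\eps,\sqrt{s\eps}\}$ & $\sqrt{s\eps}$\\
Lipschitz & $\eps^{2/(m+2)}$ & $\eps^{1/(m+1)}$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

For comparison, Exp4 has price at most $2\eps$ in both columns whenever $\cA$ is finite and $\log|\cF|=o(T)$. For Lipschitz models, and for corruption in all of these models, oracle efficiency therefore changes the exponent of $\eps$.

All of the upper bounds come from one simple algorithm, which also handles infinite action sets. Let $\rho$ be a finitely supported distribution on $\conv(\cA\cup-\cA)$. For each $v$ in its support, fix a finitely supported distribution over signed actions $(\varsigma,a)\in\{\pm1\}\times\cA$ with $\E[\varsigma a]=v$.

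\begin{algorithm}\label{alg:greedy}
Run one linear learner at scale $\eta$, with predictions $\hat\theta_t$. With probability $1-\beta$, play an action minimizing $\ip{a,\hat\theta_t}$. Otherwise draw $v\sim\rho$, draw the corresponding $(\varsigma,a)$, play $a$, and update the learner with $u_t=\frac12(\varsigma y_t-\ip{v,\hat\theta_t})v$.
\end{algorithm}

\begin{proposition}\label{prop:greedy}
Suppose that $\alpha,\omega\ge0$ and $D\ge1$ satisfy, for all $\Delta\in\Theta-\Theta$,
\[
\|\Delta\|_\cA\le\alpha+\sqrt{D\,\E_{v\sim\rho}\ip{v,\Delta}^2}\qquad\text{and}\qquad\E_{v\sim\rho}|\ip{v,\Delta}|\le\omega .
\]
If $T\ge D^2R$, then Algorithm~\ref{alg:greedy} with $\beta=(D^2R/T)^{1/5}$ and $\eta=\beta^2/D$ has
\[
\Reg\le2T\Big(\alpha+\min\big\{\eps_{T,1}+\sqrt{D\omega\,\eps_{T,1}},\ (1+\sqrt D)\,\eps_{T,2}\big\}\Big)+8(D^2R)^{1/5}T^{4/5}.
\]
\end{proposition}

For Lipschitz models, $\rho$ is supported on differences of nearby actions at all scales. This is what improves the corruption exponent to $1/(m+1)$. The first column and the inequality $\eps_{T,2}^2\le2\eps_{T,1}$ would give only $1/(m+2)$.

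\subsection{Extension: Finite-Horizon Lower Bounds}\label{sec:finite}

The constants in Theorem~\ref{thm:lower} depend on the priors. It therefore leaves room for bounds such as $\sqrt{TR}+C\cdot\mathrm{poly}(R,\log T)$. For $K$ arms we exclude these too, by constructing priors for which one contraction suffices.

\begin{theorem}\label{thm:finite}
Consider any $(Q,B)$-algorithm for the $K$-armed problem with $\cX=[T]$. Each of the following holds on an instance with $|\cF|=O(BQ^2T^2\log(QT))$ and online oracle regret at most $16\log|\cF|+4$.
\begin{enumerate}
\item If $K\ge4$ and $0<\eps\le1/(8\sqrt K)$, then $\eps_{T,\infty}\le\eps$ and $\Reg\ge\sqrt K\eps T/80-2$.
\item If $K=2$ and $C$ is an integer in $[\log_2T,T]$, then some $f\in\cF$ is exactly correct on all but $C$ rounds, and $\Reg\ge\sqrt{CT}/512-4$.
\end{enumerate}
\end{theorem}

For a polynomial-time reduction, these classes have polynomial size and their regression regret is logarithmic.

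\section{Discussion}

The robustness available from regression is governed by a one-round condition on covariances. Online least squares achieves all of it, adaptively, and no other convex loss achieves more. To do better, an algorithm must optimize losses that are nonconvex in the predictions, or use structure specific to its function class. Several questions remain.
\begin{itemize}
\item Which admissible penalties can be attained with a $\sqrt T$ remainder? \citet{FGMZ} achieve this for the linear price $\sqrt d\,\eps$, up to a constant factor.
\item For which structured problems can \eqref{eq:game} be solved in polynomial time? In reinforcement learning, how does the price depend on the numbers of states and actions and on the horizon?
\item Does Theorem~\ref{thm:lower} always hold with $|\cF|$ nearly quadratic in $Q$, as it does in Theorem~\ref{thm:finite}?
\end{itemize}

\appendix

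\section{Proofs from Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Given the oracle's prediction $\hat y_i$, put $z_i=\hat y_i/\eta$. Let $\hat\theta_i$ be a point of $\Theta$ nearest to $z_i$ in $\|\cdot\|_U$. By the minimax theorem, some $w_i\in U$ satisfies $\ip{w_i,\theta-z_i}\ge\|\hat\theta_i-z_i\|_U$ for all $\theta\in\Theta$.

On receiving $u_i$, update the oracle with $(x_i,v_i,1)$, where $v_i=(u_i+w_i)/2\in U$. For every $\theta\in\Theta$,
\[
\ip{u_i,\theta-\hat\theta_i}\le\ip{u_i,\theta-z_i}+\|\hat\theta_i-z_i\|_U\le2\ip{v_i,\theta-z_i}.
\]
Assumption~\ref{ass:oracle} gives $\sum_i(\eta\ip{v_i,z_i}-1)^2\le\sum_i(\eta\ip{v_i,f(x_i)}-1)^2+R$. Expanding the squares and using $|\ip{v_i,f(x_i)}|\le1$, we get $2\eta\sum_i\ip{v_i,f(x_i)-z_i}\le\eta^2n+R$. Dividing by $\eta$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Let $V(\nu)=\frac1K\sum_{a,y}\|\Cov_\nu(\theta,M(y|a))\|_U$. We first find $\gamma$ such that every prior satisfies
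\begin{equation}\label{eq:stable}
\gap(\nu)-\E_\nu[h]\le\delta+\tfrac\gamma2V(\nu).
\end{equation}

Record a prior by the expectations of the finitely many continuous functions $\theta$, $M(y|a)$, $\theta M(y|a)$, $g(a,M)$, and $h$. The set $\cK$ of such records is the convex hull of a compact set in finite dimension, so it is compact. Both $V$ and $\gap-\E[h]$ are continuous on $\cK$. By admissibility, $V>0$ on the compact set where $\gap-\E[h]\ge\delta$. So $V$ is bounded away from zero there, and \eqref{eq:stable} holds for large $\gamma$.

Now fix $\hat\theta$, and let $W(\nu)=\frac1K\sum_{a,y}\|\E_\nu[M(y|a)(\theta-\hat\theta)]\|_U$. Since $\sum_yM(y|a)=1$, we have $\|\E_\nu[\theta]-\hat\theta\|_U\le W(\nu)$. Also
\[
\Cov_\nu(\theta,M(y|a))=\E_\nu[M(y|a)(\theta-\hat\theta)]-\E_\nu[M(y|a)]\,(\E_\nu[\theta]-\hat\theta),
\]
so $V(\nu)\le2W(\nu)$.

Consider the $\nu$-expectation of the left side of \eqref{eq:game} minus its right side. This is affine in $(p,u)$ and affine in the record of $\nu$, and both range over compact convex sets. Its minimum over $(p,u)$ is $\gap(\nu)-\E_\nu[h]-\delta-\gamma W(\nu)\le0$. The minimax theorem gives one pair $(p,u)$ that works for all priors, including point masses. This proves \eqref{eq:game}.

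For the explicit value of $\gamma$, put $c_a=\Cov_\nu(\theta,\mu(a))$, so that $KV(\nu)=\sum_a\|c_a\|_U$. We may assume that $V(\nu)>0$. Since $\Theta=-\Theta$, it is the unit ball of $\|\cdot\|_U$. Independently of $(\theta,\mu)$, draw a uniform sign $\varsigma$ and an action $b$ with probability proportional to $\|c_b\|_U$. Define
\[
\theta'=(1-\zeta)\theta-\zeta\varsigma\,c_b/\|c_b\|_U,\qquad\mu'=(1-\zeta)\mu+\zeta\varsigma\,\be_b,\qquad\frac\zeta{1-\zeta}=\sqrt{KV(\nu)}.
\]
Then $\Cov(\theta',\mu'(a))=(1-\zeta)^2c_a-\zeta^2c_a/(KV(\nu))=0$, so the new prior is blind. The pair has moved by at most $2\zeta$. This changes the gap by at most $4\zeta$, and $h$ by at most $2\Lambda\zeta$. Admissibility now gives
\[
\gap(\nu)-\E_\nu[h]\le2(2+\Lambda)\sqrt{KV(\nu)}\le\delta+(2+\Lambda)^2KV(\nu)/\delta,
\]
which is \eqref{eq:stable} with the stated $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
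Exploration costs at most $2\beta T$. Condition on the set of exploration rounds and on their actions and outcomes. This fixes every $p_{t,j}$. On the other rounds, Exp3 has expected regret $O(\sqrt{JT\log J})$ against arm $j$ \citep{ACFS}. Since $g\ge0$,
\[
\Reg\le2\beta T+\E\sum_{t=1}^T\E_{a\sim p_{t,j}}[g(a,M_t)]+O(\sqrt{JT\log J}).
\]
Fix $f\in\cF$, and apply \eqref{eq:game} at $(f(x_t),M_t)$. The expected sum of the last terms of \eqref{eq:game} is
\[
\frac\gamma\beta\,\E\sum_{t\text{ explores}}\ip{u_{t,j}(a_t,y_t),f(x_t)-\hat\theta_{t,j}}\le\frac\gamma\beta\Big(\eta\beta T+\frac R\eta\Big)=2\gamma\beta T,
\]
by Lemma~\ref{lem:linear}. Finally, $\beta T=R^{1/3}T^{2/3}$.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:pad}]
Fix a small $\zeta>0$, and a Euclidean ball in $\Theta$ with center $\theta_0$ and radius $r$.

\emph{Step 1: rounding.} Replace $\theta$ by $(1-\zeta)\theta+\zeta\theta_0$, and let $\bar\theta$ be the new mean. Round the result to the lattice $\bar\theta+(\zeta r/\sqrt d)\mathbb Z^d$, coordinate by coordinate and without bias, using fresh randomness. The rounded point moves by at most $\zeta r$, so it lies in a finite subset $S$ of $\Theta$. Both operations preserve blindness. Thus every posterior $P_{a,y}$ of the rounded point belongs to the polytope $\mathcal P$ of distributions on $S$ with mean $\bar\theta$. After rescaling, the constraints defining $\mathcal P$ have integer coefficients. So its vertices have rational masses.

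\emph{Step 2: decomposition into midpoint moves.} Consider distinct $v,w\in\Theta$ and integers $0<j<n$. Put $z_i=v+\frac in(w-v)$ and $G_i=\min(i,j)(n-\max(i,j))/n\ge0$. Then
\begin{equation}\label{eq:green}
\tfrac{n-j}n\,\be_v+\tfrac jn\,\be_w-\be_{z_j}=\sum_{i=1}^{n-1}G_i\,\partial_{z_{i-1}z_{i+1}}.
\end{equation}
Indeed, $G_1=(n-j)/n$ and $G_{n-1}=j/n$, while $G_{i-1}+G_{i+1}-2G_i$ equals $-1$ at $i=j$ and vanishes at the other interior points.

Take a vertex of $\mathcal P$, and repeatedly merge two of its atoms into one at their barycenter. The masses stay rational, so \eqref{eq:green} applies to each merge. The process ends at $\be_{\bar\theta}$. There are finitely many vertices. Taking convex combinations, we obtain a finite set $E$ of pairs in $\Theta$ and a number $\Lambda$ such that every $P\in\mathcal P$ satisfies
\[
P-\be_{\bar\theta}=\sum_{\{v,w\}\in E}\lambda_{vw}\partial_{vw},\qquad\lambda_{vw}\ge0,\qquad\sum_{\{v,w\}\in E}\lambda_{vw}\le\Lambda .
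\]

\emph{Step 3: padding.} Let $\pi$ be uniform on the set consisting of $\bar\theta$ and all endpoints of pairs in $E$. Define $\tilde\nu$ by drawing a rounded pair $(\theta,M)$ and then, with probability $\zeta$, replacing $\theta$ by an independent draw from $\pi$. The distribution of $M$ is unchanged, and hence so is the gap. By continuity, $\E_{\tilde\nu}[h]\to\E_\nu[h]$ as $\zeta\to0$. This gives the first claim.

The posteriors are $\tilde\nu^{a,y}=\zeta\pi+(1-\zeta)P_{a,y}$. Put $P_\circ=\zeta\pi+(1-\zeta)\be_{\bar\theta}$, and divide the segment from $\tilde\nu^{a,y}$ to $P_\circ$ into $k$ equal steps. Each step subtracts a nonnegative combination of moves from $E$, of total weight at most $\Lambda/k$. Each distribution on the segment dominates $\zeta\pi$. So every step satisfies \eqref{eq:contract} once $k\ge2\Lambda\,|\mathrm{supp}\,\pi|/\zeta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
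We use the $\eps$-net theorem \citep{HW,KPW}. It states that, for a set system of VC dimension at most $B$ on a finite probability space and any $0<\alpha\le1/2$, some set of $O(\frac B\alpha\log\frac1\alpha)$ points meets every member of measure at least $\alpha$.

\emph{The decoys.} Let $\cF_0$ be a nonempty such net for $P$ and the sublevel sets of $\cL$, with $\alpha=(QT)^{-A}$. For $L\in\cL$, the set
\[
\cC_L=\Big\{f\in\Theta^T:L(f)<\min_{f'\in\cF_0}L(f')\Big\}
\]
is convex and misses $\cF_0$. Hence $P(\cC_L)<\alpha$. By \eqref{eq:compare}, $\cC_L$ has probability less than $1/(QT)$ under every product of posteriors.

\emph{The oracles.} On query $L$, the offline oracle returns $f^\star$ if $f^\star\in\cC_L$. Otherwise it returns the first minimizer of $L$ in a fixed ordering of $\cF_0$. In both cases the answer minimizes $L$ over $\cF$.

A copy of the online oracle at scale $\eta$ begins by running the exponentially weighted average on $\eta\cF_0$. After each update, it tests whether $f^\star\in\cC_L$, where $L(f)$ is the cumulative square loss of $\eta f$ on that copy's history. The first time this holds, it restarts on $\eta\cF$, and it never restarts again.

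Up to the update preceding the switch, the best loss in $\cF$ is achieved in $\cF_0$. So the regret against $\eta\cF$ on that period is at most $8\log|\cF|$. The switching update costs at most $4$, and the remaining period costs at most $8\log|\cF|$. Both oracles are therefore valid on all inputs.

\emph{The simulation.} Consider a second run, with the same random seed and environments, in which both oracles use only $\cF_0$. In this run, $a_t$ is a function of the seed and of $y_1,\dots,y_{t-1}$. It is independent of $M_t$, so the expected regret is at least $\sum_t\gap(\nu_t)$.

Given the seed, the joint probability of all pairs and outcomes is $\prod_t\nu_t(\theta_t,M_t)M_t(y_t|a_t)$. Consequently, given the seed and all outcomes, $f^\star$ has distribution $\bigotimes_t\nu_t^{a_t,y_t}$. This conditioning fixes the at most $Q$ losses associated with the calls. By a union bound, the probability that $f^\star\in\cC_L$ for one of them is at most $1/T$.

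Outside that event, the two runs can be coupled to coincide. Regret lies in $[0,2T]$, so their expected regrets differ by at most $2$.
\end{proof}

\section{Proofs from Section~\ref{sec:examples}}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
Fix $f\in\cF$. Put $\Delta_t=f(x_t)-\hat\theta_t$, $e_t=\err(f(x_t),\mu_t)$, and $\bar e_q=(\frac1T\sum_te_t^q)^{1/q}$. Let
\[
V=\frac1T\sum_{t=1}^T\E\big[\E_{v\sim\rho}\ip{v,\Delta_t}^2\big].
\]
On an exploration round, $u_t\in U$. Given $v$, the mean of $\varsigma y_t$ is within $e_t$ of $\ip{v,f(x_t)}$. So the conditional mean of $2\ip{u_t,\Delta_t}$ is at least $\E_{v\sim\rho}[\ip{v,\Delta_t}^2-e_t|\ip{v,\Delta_t}|]$. Since $R=\eta^2\beta T$, Lemma~\ref{lem:linear} gives
\[
V\le4\eta+\frac1T\sum_te_t\,\E\big[\E_{v\sim\rho}|\ip{v,\Delta_t}|\big]\le4\eta+\min\{\omega\bar e_1,\ \bar e_2\sqrt V\}.
\]
It follows that $V\le8\eta+\min\{\omega\bar e_1,\bar e_2^2\}$.

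The greedy action has suboptimality at most $2\|\Delta_t\|_\cA+2e_t$. By Jensen's inequality,
\[
\Reg\le2T\big(\beta+\alpha+\sqrt{DV}+\bar e_1\big).
\]
Now use $\sqrt{D\eta}=\beta$ and $\bar e_1\le\bar e_2$, and take the infimum over $f$.
\end{proof}

All of the lower bounds in Theorem~\ref{thm:table} come from one family of priors. Most contexts are well specified and have a favorable action to be found. The other contexts cancel the resulting correlation.

\begin{lemma}\label{lem:prior}
Let $r\ge2$. Suppose that a feature map $\phi:\cA\to\R^r$ and a linear map $z\mapsto\theta_z$ from $\R^r$ to $\R^d$ satisfy $\ip{a,\theta_z}=\ip{\phi(a),z}$ and $\|\phi(a)\|^2\le r$. Suppose also that $\E_{b\sim p}[\phi(b)\phi(b)^\top]=I$ for a finitely supported $p$. Let $W=\sup_a\|\phi(a)\|_1$, which lies in $[\sqrt r,r]$, and let
\[
0<H\le1/8,\qquad(4HW/r)^2\le\kappa\le1/4,\qquad\sigma=H/r.
\]
The vectors $z=\pm\sigma\phi(b)$, for $b\in\mathrm{supp}\,p$, and $z\in\{\pm\sigma/\sqrt\kappa\}^r$ all have $\|\theta_z\|_\cA\le1/4$. If they all have $\theta_z\in\Theta$, then some blind prior $\nu$ satisfies
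\[
\gap(\nu)\ge H/6,\qquad(\E_\nu[\err^2])^{1/2}<3H/\sqrt r,\qquad\E_\nu[\err]<3H\sqrt{\kappa/r}.
\]
\end{lemma}

\begin{proof}
The norm bounds follow from $\sigma r=H$ and $\sigma W/\sqrt\kappa\le1/4$.

Let $\varsigma$ be uniform on $\{\pm1\}^r$. The convex set $\{\E[\varsigma\,\xi(\varsigma)]:|\xi|\le1\}$ has support function $\E|\ip{u,\varsigma}|$. By Khintchine's inequality \citep{Szarek}, this is at least $\|u\|/\sqrt2$. Hence, for each $a$, there is a function $\xi_a$ with $|\xi_a|\le\sqrt{2r}$ and $\E[\varsigma\,\xi_a(\varsigma)]=\phi(a)$. Take the one of least Euclidean norm, which is odd by symmetry.

Let $\theta=\theta_z$, where $(z,\mu)$ is drawn as follows.
\begin{itemize}
\item With probability $1-\kappa$, take $z=\pm\sigma\phi(b)$, with $b\sim p$ and a uniform sign, and $\mu(a)=\ip{\phi(a),z}$.
\item With probability $\kappa$, take $z=\sigma\varsigma/\sqrt\kappa$ and $\mu(a)=\ip{\phi(a),z}-(2-\kappa)\sigma\,\xi_a(\varsigma)/\sqrt\kappa$.
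\end{itemize}
The error is zero in the first case. In the second case it is at most $2\sqrt{2r}\,\sigma/\sqrt\kappa<3/4$. This gives $|\mu|\le1$ and both error bounds.

The prior is symmetric under $(z,\mu)\mapsto(-z,-\mu)$. It is blind because
\[
\E[z\,\mu(a)]=(1-\kappa)\sigma^2\phi(a)+\big(1-(2-\kappa)\big)\sigma^2\phi(a)=0 .
\]
By symmetry, $\gap(\nu)=-\E[\inf_a\mu(a)]$, and the second case contributes a nonnegative amount. In the first case with a negative sign, the action $b$ has average loss $-\sigma r$. With a positive sign, an independent $a\sim p$ has average loss $\sigma\|\E_p[\phi]\|^2\le\sigma$. Therefore $\gap(\nu)\ge(1-\kappa)\sigma(r-1)/2\ge H/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
The upper bounds use Proposition~\ref{prop:greedy} and the trivial bound $\Price_q\le2$. For the lower bounds, Theorem~\ref{thm:lower} shows that a blind prior with $\E_\nu[\err^q]<\eps^q$ has $\Price_q(\eps)\ge\gap(\nu)$. We obtain such priors from Lemma~\ref{lem:prior}.

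\paragraph{Linear models.}
By the theorem of \citet{KW}, there is a finitely supported $p$ on $\cA$ such that $\Sigma=\E_p[aa^\top]$ is invertible and $a^\top\Sigma^{-1}a\le d$ for all $a\in\cA$. For the upper bounds take $\rho=p$, which allows $(\alpha,D,\omega)=(0,d,2)$. For the Euclidean ball, the uniform distribution on $\be_1,\dots,\be_d$ allows $(0,d,2/\sqrt d)$.

For the lower bounds, take $r=d$, $\phi(a)=\Sigma^{-1/2}a$, $\theta_z=\Sigma^{-1/2}z$, and $\kappa=(4HW/d)^2$. The root-mean-square error is less than $3H/\sqrt d$, and the mean error is less than $12H^2/\sqrt d$. So we may take $H$ of order $\min\{1,\sqrt d\,\eps\}$ when $q=2$, and of order $\min\{1,d^{1/4}\sqrt\eps\}$ when $q=1$.

\paragraph{Sparse models and $K$ arms.}
The $K$-armed problem is the case $s=K$. The uniform distribution on arms allows $(\alpha,D,\omega)=(0,K,2s/K)$. Together with $\eps_{T,1}\le\eps_{T,2}$, this proves both upper bounds.

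For the lower bounds, give arm $i$ the feature $\sqrt r\,\be_i$ if $i\le r$, and $0$ otherwise. Let $p$ be uniform on the first $r$ arms, so that $W=\sqrt r$. The required vectors $\theta_z$ have $\ell_1$ norm $H$ or $H\sqrt{r/\kappa}$. They therefore lie in $\Theta$ if $H\sqrt{r/\kappa}\le s$. The following choices satisfy this condition and the error constraint:
\begin{align*}
q=1:&\quad r=\max\{2,s\},&&H=\min\{1/8,\sqrt{r\eps/12}\},&&\kappa=16H^2/r;\\
q=2:&\quad r=\min\{K,\lfloor s/\eps\rfloor\},&&H=\min\{1/8,\eps\sqrt r/3\},&&\kappa=1/4.
\end{align*}
In each case $H$ has the claimed order.

\paragraph{Lipschitz models.}
Let $\tau=\eps^{2/(m+2)}$ if $q=2$, and $\tau=\eps^{1/(m+1)}$ if $q=1$. Then $2^{-n}\le\tau<1$.

For the upper bound, let $k\ge0$ be the largest integer with $2^{-k}\ge\tau$. Write $\pi_j$ for rounding down to $G_j$. Let $V_0$ consist of $\be_0/2$. For $1\le j\le k$, let $V_j$ be the list of the $2^{jm}$ vectors $(\be_b-\be_{\pi_{j-1}(b)})/2$, for $b\in G_j$. Give each member of $V_j$ probability $\rho_j$, where
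\[
\rho_j=\frac{2^{-j(m-1)/2}}Z,\qquad Z=\sum_{j=0}^k2^{j(m+1)/2},\qquad\text{and put}\quad S=\sum_{j=0}^k2^{j(m-1)/2}.
\]
Every $\Delta\in\Theta-\Theta$ is $2$-Lipschitz and bounded by $2$. So $|\ip{v,\Delta}|\le2^{-j}$ on $V_j$, and we may take $\omega=S/Z$. Telescoping along $\pi_0(a),\dots,\pi_k(a)$ and applying Cauchy--Schwarz gives
\[
|\Delta(a)|\le2^{1-k}+2\Big(\sum_{j=0}^k\frac1{\rho_j}\Big)^{1/2}\big(\E_{v\sim\rho}\ip{v,\Delta}^2\big)^{1/2}.
\]
Thus $\alpha=2^{1-k}$, $D=4ZS=O(2^{km})$, and $D\omega=4S^2=O(2^{k(m-1)})$. The resulting price is $O(\tau)$ for both values of $q$.

For the lower bound, let $k\ge1$ be the smallest integer with $2^{-k}\le\tau$. Take $r=2^{km}$, let $p$ be uniform on $G_k$, and set
\[
\phi(a)=\sqrt r\,\Big(\max\{0,\,1-2^{k+1}\|a-b\|_\infty\}\Big)_{b\in G_k},\qquad H=2^{-k-3},\qquad\kappa=1/r .
\]
The bumps have disjoint supports, so $W=\sqrt r$. Each required $\theta_z$ is a combination of these bumps with heights at most $H$ in absolute value. It is therefore $\frac14$-Lipschitz and lies in $\Theta$. The root-mean-square error is less than $2^{-k(m+2)/2}$, and the mean error is less than $2^{-k(m+1)}$. The relevant one is below $\eps$, and $H\ge\tau/16$.
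\end{proof}

\section{Proofs from Section~\ref{sec:finite}}

We build the priors from a one-dimensional \emph{ladder}. Fix $I\ge1$ and points $z_i=2^iz_0\in(0,1]$ for $0\le i\le I$. Let $P_0$ put mass $w_i$ on each of $z_i$ and $-z_i$, and the remaining mass on $0$. When the prediction is $\pm z_i$, the true mean is $\pm m_i$. When the prediction is $0$, the true mean is $0$.

Write $o_i=\be_{z_i}-\be_{-z_i}$. By Bayes' rule, the posterior after outcome $y\in\{\pm1\}$ is
\[
P_y=P_0+y\sum_{i=0}^Iw_im_io_i .
\]

\begin{lemma}\label{lem:ladder}
Let $S_i=\sum_{j\le i}w_jm_jz_j$. Suppose that
\[
\sum_iw_i\le\tfrac14,\qquad\max_i|m_i|\le\tfrac12,\qquad S_I=0,\qquad|S_i|\le\tfrac18w_{i+1}z_{i+1}\quad\text{for }i<I.
\]
Then $P_{-1}$, $P_0$, and $P_1$ all contract to a common distribution.
\end{lemma}

\begin{proof}
For $0\le i<I$, put $\lambda_i=S_i/z_{i+1}$ and $\partial_i^\pm=\be_0+\be_{\pm z_{i+1}}-2\be_{\pm z_i}$. Then $\partial_i^+-\partial_i^-=o_{i+1}-2o_i$. With $\lambda_{-1}=\lambda_I=0$, we have $2\lambda_i-\lambda_{i-1}=w_im_i$ for all $0\le i\le I$. Hence
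\[
P_y=P_0-y\sum_{i<I}\lambda_i(\partial_i^+-\partial_i^-).
\]
Define $P_\circ=P_0-\sum_{i<I}|\lambda_i|(\partial_i^++\partial_i^-)$. For $y\in\{-1,0,1\}$,
\[
P_\circ=P_y-\sum_{i<I}\Big[(|\lambda_i|-y\lambda_i)\,\partial_i^++(|\lambda_i|+y\lambda_i)\,\partial_i^-\Big].
\]
All coefficients are nonnegative. The weight of the move with endpoint $\pm z_{i+1}$ is at most $2|\lambda_i|\le w_{i+1}/4\le P_y(\pm z_{i+1})/2$. The total weight at the endpoint $0$ is $2\sum_i|\lambda_i|\le1/16\le P_y(0)/2$. So \eqref{eq:contract} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\nu$ draw the $K$ arms independently from a ladder satisfying Lemma~\ref{lem:ladder}. Every product of $T$ posteriors is then a product of $KT$ factors, each equal to $P_{-1}$, $P_0$, or $P_1$. By Lemma~\ref{lem:square}, condition \eqref{eq:compare} holds with $A=2$. Proposition~\ref{prop:hide} gives a class of the stated size, with average regret at least $T\gap(\nu)-2$. By symmetry, $\gap(\nu)=-\E[\min_a\mu(a)]$. It remains to choose the ladders.

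\paragraph{Uniform misspecification.}
Choose $I$ with $4^I\le K<4^{I+1}$, and let $z_0=\eps/2$. Then $\sqrt K\eps/4\le z_I\le1/16$. Set
\[
w_0=\frac18,\qquad w_i=\frac{z_0^2}{z_i}\quad(1\le i<I),\qquad w_I=\frac{z_0^2}{16z_I^2}.
\]
These weights sum to at most $1/8+z_0+1/64\le1/4$. They satisfy $w_iz_i\ge z_0^2$ for all $i\ge1$, and
\[
V:=\sum_{i\ge1}w_iz_i^2\le z_0^2z_I+\frac{z_0^2}{16}\le\frac{z_0^2}8 .
\]
Let $m_i=z_i$ for $i\ge1$, and $m_0=-8V/z_0\in[-z_0,0]$. Then $S_I=0$ and $|S_i|\le V$, so Lemma~\ref{lem:ladder} applies. The error never exceeds $2z_0=\eps$.

Since $w_I\ge1/(16K)$, some arm has mean $-z_I$ with probability at least $1-\exp(-1/16)\ge1/17$. The minimum mean is at most $z_I$, and it is positive with probability at most $4^{-K}$. Therefore
\[
\gap(\nu)\ge z_I\Big(\frac1{17}-\frac1{256}\Big)\ge\frac{z_I}{20}\ge\frac{\sqrt K\eps}{80}.
\]

\paragraph{Corruption.}
Let $I\ge1$ be the smallest integer such that $z_0=2^{-I-4}\le\frac1{32}\sqrt{C/T}$. Then $z_I=1/16$ and $z_0\ge\frac1{64}\sqrt{C/T}$. Set $w_0=1/8$, and $w_i=2z_0^2/z_i$ for $i\ge1$. These weights sum to at most $1/8+2z_0\le1/4$.

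Let $m_i=z_i$ for $i<I$. For these $i$,
\[
0\le S_i\le\frac{z_0^2}8+2z_0^2z_I=\frac{z_0^2}4=\frac{w_{i+1}z_{i+1}}8 .
\]
Finally, let $m_I=-S_{I-1}/(2z_0^2)\in[-1/8,0]$. This makes $S_I=0$, so Lemma~\ref{lem:ladder} applies. With two independent symmetric arms,
\[
\gap(\nu)=\tfrac12\E|\mu(1)-\mu(2)|\ge\tfrac12\E|\mu(1)|\ge\frac{z_0}8\ge\frac{\sqrt{C/T}}{512}.
\]

The function $f^\star$ is wrong only in rounds where some arm is at level $I$. Each round has this property independently, with probability at most $4w_I=128z_0^2\le C/(8T)$. The probability of $C$ or more such rounds is at most
\[
\binom TC\Big(\frac C{8T}\Big)^C\le2^{-C}\le\frac1T .
\]
These draws contribute at most $2$ to the average regret. Hence some draw has fewer than $C$ incorrect rounds and $\Reg\ge\sqrt{CT}/512-4$.
\end{proof}

\end{document}
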